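\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{result}{Result}
\newtheorem{lem}{Lemma}
\newtheorem{comment}{Comment}
\newcommand{\supp}{\operatorname{supp}}

\title{\bf A note on minimax two-stage group testing without a common group size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the prevalence $p$ is unknown, a group testing design can be judged by its largest excess of tests per person over the best Dorfman design for the true $p$. Malinovsky and Albert showed that the best common group size is $8$, for which this loss is $0.1386$. We drop the requirement of a common size and show that the minimax loss lies between $0.1255$ and $0.1257$. It is attained by a mixture of group sizes. No error-free two-stage procedure does better for any population size, even with overlapping pools or randomization. Every minimax mixture uses infinitely many sizes, and $8$ is not one of them. Under a bound $p\le U$, the solution changes form at exactly $U=1/9$. For $U\le1/9$ the minimax mixture is unique, uses at most two consecutive sizes, and is given in closed form. For $U>1/9$ the proportion of people in groups of size $k$ or more must be of exact order $k^{-1/2}$.
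\end{abstract}

\section{Introduction}
This note determines how well two stages of group testing can protect against ignorance of the prevalence. Pooled tests are used in blood screening \citep{D1943} and industrial inspection \citep{SG1959}. Two-stage schemes are attractive because the tests within each stage can be run in parallel.

In the standard model, people are affected independently with probability $p=1-q$, and a pool tests positive exactly when it contains an affected person. The Dorfman procedure divides the population into groups, tests each group, and retests individually the members of positive groups of size at least two. With groups of size $k$, the expected number of tests per person is
\[
E(k,p)=\frac1k+1-s_k(p),\qquad\text{where } s_1(p)=1\text{ and } s_k(p)=q^k \text{ for } k\ge2 .
\]

For known $p$, \citet{S1978} found a minimizing size $k^*(p)$. Put $p_0=1-3^{-1/3}\approx0.3066$. Individual testing is best for $p>p_0$. On $(0,p_0]$ the size $k^*(p)$ can be taken non-increasing, at least $3$, and equal to $\lfloor p^{-1/2}\rfloor+1$ or $\lfloor p^{-1/2}\rfloor+2$. Unequal sizes have been studied when the distribution of the statuses is known, by \citet{G1985} for finite binomial populations and by \citet{LL2023} for exchangeable ones. Overlapping pools with known $p$ were studied by \citet{MT2011} and \citet{A2020}.

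For unknown $p$, \citet{MA2015} introduced the loss used here. They proved that the minimax common group size is $8$, and they treated a bound $p\le U$ by a grid search. \citet{MA2019} applied the criterion numerically to the modified Dorfman and Sterrett procedures, and \citet{CS2021} applied it to square arrays. \citet{ABB2020} gave structural results and an exact algorithm for choosing a Dorfman group size by minimax regret.

These minimax studies select one size for the whole population. We minimize the loss of \citet{MA2015} over all mixtures of group sizes, for every bound $U$. When $p$ is unbounded, or more generally when $U\ge1/9$, we show that no other two-stage procedure improves on the best mixture. We begin by extending the loss function to mixtures. The proofs are in the appendices.

\section{Loss Function}
Write $E^*(p)=E(k^*(p),p)$, $E^*(0)=0$ and $g=1-E^*$. Both functions are continuous on $[0,1]$, and $g(p)\ge q^l-1/l$ for every $l$. Comparing sizes $3$ and $4$ gives $k^*(1/8)=3$, and hence
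\begin{equation}\label{eq:g3}
g(p)=q^3-1/3\qquad (1/8\le p\le p_0).
\end{equation}
The loss of \citet{MA2015} is $L(k,p)=E(k,p)-E^*(p)$.

A \emph{design} is a probability distribution $\mu=(\mu_1,\mu_2,\ldots)$, where $\mu_k$ is the proportion of a large population placed in groups of size $k$. It \emph{uses} size $k$ if $\mu_k>0$. All groups are formed before any test is made. Put
\[
t(\mu)=\sum_k\frac{\mu_k}{k},\qquad \varphi_\mu(p)=\sum_k\mu_ks_k(p),\qquad F_\mu=1-\varphi_\mu .
\]
Thus $t(\mu)$ and $F_\mu(p)$ are the expected numbers of first-stage and second-stage tests per person. The loss of the design is
\begin{equation}\label{eq:loss}
L(\mu,p)=\sum_k\mu_kL(k,p)=t(\mu)+F_\mu(p)-E^*(p)=t(\mu)+g(p)-\varphi_\mu(p).
\end{equation}
It is continuous in $p$, and $L(\mu,0)=t(\mu)$. For $0<U\le1$ define
\[
R_U(\mu)=\sup_{0<p\le U}L(\mu,p),\qquad V(U)=\inf_\mu R_U(\mu).
\]
A design attaining $V(U)$ is \emph{minimax}. One always exists (Lemma~\ref{lem:exist}, Appendix~\ref{A:prelim}).

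For $p\ge p_0$ we have $g(p)=0$, so $L(\mu,p)\le L(\mu,0)$. Therefore $R_U=R_{p_0}$ whenever $U\ge p_0$. We write $V=V(1)=V(p_0)$ for the minimax loss with unbounded $p$.

\section{Minimax Design for Unbounded $p$}
The best common size, $8$, has maximum loss $0.1386$. Our first result shows that it is not minimax among designs, and that it plays no part in any minimax design. Let $\nu$ be the design
\begin{equation}\label{eq:nu}
\nu_6=0.153,\qquad \nu_7=0.697,\qquad \nu_{240}=0.150 .
\end{equation}

\begin{result}\label{res:unb}
Let $p$ be unbounded.
\begin{enumerate}
\item[(i)] $0.1255<V\le R_1(\nu)=t(\nu)<0.1257$.
\item[(ii)] Every minimax design uses infinitely many group sizes. It uses no size below $36$ other than $6$ and $7$.
\end{enumerate}
\end{result}

The proof is in Appendix~\ref{A:num}. Informally, the loss near $p=0$ is the number of pools per person, so only about one pool per eight people can be afforded. Near $p=0.155$, the expected number $kq^k$ of people cleared by a pool is largest for $k=6$ and $7$. Pools of these sizes cover only about $85\%$ of the population. Testing the rest individually would be costly for small $p$, so they go into a few large pools. The same conflict then recurs among the large pools at a lower prevalence.

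Table~\ref{tab:1} compares the two losses. The design $\nu$ lowers the maximum by more than $9\%$. It does so by flattening the loss curve, and size $8$ remains much better near $p=0.01$.

\begin{table}[ht]
\caption{Loss of the common size $8$ and of the design $\nu$}\label{tab:1}
\begin{center}\small
\begin{tabular}{c|cccccccc}
$p$ & 0 & 0.001 & 0.01 & 0.05 & 0.10 & 0.15 & 0.18 & 0.25\\ \hline
$L(8,p)$ & 0.1250 & 0.0702 & 0.0067 & 0.0354 & 0.1006 & 0.1333 & 0.1386 & 0.1134\\
$L(\nu,p)$ & 0.1257 & 0.1007 & 0.1230 & 0.1003 & 0.1171 & 0.1253 & 0.1235 & 0.0940
\end{tabular}
\end{center}
\end{table}

We next ask whether anything more can be gained in two stages. A \emph{two-stage procedure} for $N$ people tests any finite list of pools, which may overlap. It then tests a second list, chosen from the results of the first. Both choices may be randomized, and the results must always determine every person's status. The loss is the expected number of tests per person minus $E^*(p)$, as before. Let $V_N(U)$ be the infimum, over all such procedures, of the supremum of the loss on $(0,U]$.

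\begin{result}\label{res:all}
For every $N\ge1$ and every $U\ge1/9$, and in particular for unbounded $p$,
\[
V(U)\le V_N(U)\le V(U)+\frac{3+\log N}{N}.
\]
The upper bound is achieved by the Dorfman procedure on a non-random partition.
\end{result}

This is proved in Appendix~\ref{A:all}. The lower bounds in both results come from a Bayesian problem, to which we now turn.

\section{Bayesian Solution}
Let $U\le p_0$, let $\pi$ be a prior on $[0,U]$, and let $\pi'$ be its restriction to $(0,U]$. By \eqref{eq:loss}, the average loss of size $k$ is
\begin{equation}\label{eq:bayes}
L_\pi(k)=\int L(k,p)\,d\pi=\frac{1-\psi(k)}{k}+\int g\,d\pi',
\qquad \psi(k)=k\int s_k\,d\pi'.
\end{equation}
Clearly $\inf_kL_\pi(k)\le V(U)$. A prior attaining equality is \emph{least favorable} \citep[see][]{F1967}, and one exists by Lemma~\ref{lem:exist}. \citet{MA2015} worked with the uniform and Jeffreys priors. The next result describes the worst case over all priors.

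\begin{result}\label{res:bayes}
\begin{enumerate}
\item[(i)] If $1/9\le U\le p_0$, then
\[
V(U)=\max\Big\{\int g\,d\pi' :\ \pi'\text{ a measure on }(0,U],\ \psi(k)\le1\text{ for all }k\ge1\Big\}.
\]
\item[(ii)] If $1/9<U\le p_0$, every least favorable prior consists of an atom at $0$ and an infinite sequence of atoms decreasing to $0$. There is an absolute constant $\delta>0$ such that $\delta x\le\pi((0,x))\le5x$ for all sufficiently small $x>0$.
\end{enumerate}
\end{result}

The proof is in Appendix~\ref{A:inf}. For $U\le1/9$ a prior on the two points $0$ and $U$ is least favorable, as we see next.

\section{Minimax Design for Bounded $p$}
For $U\le1/9$, put $Q=1-U$ and
\begin{equation}\label{eq:m}
m=\Big\lfloor\frac{\log g(U)}{\log Q}\Big\rfloor,\qquad
\alpha=\frac{g(U)-Q^{m+1}}{UQ^m},\qquad
\lambda=\frac1{m(m+1)UQ^m}.
\end{equation}
Since $Q^{m+1}<g(U)\le Q^m$, we have $0<\alpha\le1$.

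\begin{result}\label{res:bdd}
A minimax design with finitely many group sizes exists if and only if $U\le1/9$. More precisely:
\begin{enumerate}
\item[(i)] If $U\le1/9$, the unique minimax design is $\mu_m=\alpha$, $\mu_{m+1}=1-\alpha$, and
\[
V(U)=\frac{\alpha}{m}+\frac{1-\alpha}{m+1}.
\]
The prior with mass $\lambda$ at $U$ and $1-\lambda$ at $0$ is least favorable.
\item[(ii)] If $U>1/9$, every minimax design satisfies
\[
\frac{c}{\sqrt x}\le\sum_{k\ge x}\mu_k\le\frac5{\sqrt x}
\]
for all sufficiently large $x$, where $c>0$ is an absolute constant.
\end{enumerate}
\end{result}

The two parts are proved in Appendices~\ref{A:two} and~\ref{A:inf}. Table~\ref{tab:2} compares the design in (i) with the best common size $k_U^{**}$, which can also be read off from \eqref{eq:m} (Comment~\ref{com:common}, Appendix~\ref{A:two}).

\begin{table}[ht]
\caption{Minimax design and best common size when $p\le U$}\label{tab:2}
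\begin{center}
\begin{tabular}{c|cccccc}
$U$ & 0.0001 & 0.001 & 0.01 & 0.05 & 0.10 & $1/9$\\ \hline
$m$ & 201 & 64 & 21 & 10 & 8 & 8\\
$\alpha$ & 0.486 & 0.218 & 0.346 & 0.166 & 0.434 & 0.643\\
$100\,V(U)$ & 0.496 & 1.544 & 4.620 & 9.242 & 11.714 & 12.005\\ \hline
$k_U^{**}$ & 201 & 65 & 21 & 11 & 8 & 8\\
$100\,R_U(k_U^{**})$ & 0.498 & 1.559 & 4.762 & 9.589 & 12.500 & 12.500
\end{tabular}
\end{center}
\end{table}

Dilution limits the size of a pool in practice. When $U>1/9$ every such limit has a cost, and its order can be found exactly (Appendix~\ref{A:cap}).

\begin{result}\label{res:cap}
Let $U>1/9$, and let $V^{(M)}(U)$ be the minimax loss among designs using only sizes at most $M$. There is $c'>0$ such that, for all sufficiently large $M$,
\[
c'M^{-3/2}\le V^{(M)}(U)-V(U)\le5M^{-3/2}.
\]
\end{result}

\section{Summary}
Allowing unequal group sizes lowers the minimax loss from $0.1386$ to within $0.0001$ of $0.1256$, and no two-stage procedure lowers it further. The three-size design \eqref{eq:nu} comes within $0.0002$ of the optimum, although exact optimality needs infinitely many sizes. If the prevalence is known to be at most $U\le1/9$, two consecutive sizes suffice, and \eqref{eq:m} gives them without a numerical search.

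For $U>1/9$ we have not found a closed form for a minimax design or proved that it is unique. For $U<1/9$ we claim optimality only among Dorfman designs. Throughout, the benchmark in the loss is the best Dorfman design for known $p$, as in \citet{MA2015}.

\appendix
\section{Existence and Growth Rates}\label{A:prelim}
In Appendices~\ref{A:prelim}--\ref{A:num} and~\ref{A:cap} we assume, without loss of generality, that $U\le p_0$.

\begin{lem}\label{lem:exist}
A minimax design $\mu$ and a least favorable prior $\pi$ exist. For any such pair, $L(\mu,p)=V(U)$ for all $p\in\supp\pi$, and $L_\pi(k)=V(U)$ for every size $k$ used by $\mu$.
\end{lem}

\begin{proof}
Take a minimizing sequence of designs that converges in each coordinate. Form $\mu$ from the limit by adding any missing mass to size $1$. For fixed $p>0$ we have $E(k,p)\to1=E(1,p)$ as $k\to\infty$, so the losses at $p$ converge to $L(\mu,p)$. Hence $R_U(\mu)\le V(U)$.

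We use the following case of the theorem of \citet{S1958}. If $X$ and $Y$ are convex subsets of topological vector spaces, $Y$ is compact, and $f$ is affine and continuous in each variable, then $\inf_X\max_Yf=\max_Y\inf_Xf$. Apply it to $\int L(\mu,p)\,d\pi$, with designs in $\ell^1$ and priors in the weak topology. This gives a least favorable prior.

For any such pair,
\[
V(U)\le\sum_k\mu_kL_\pi(k)=\int L(\mu,p)\,d\pi\le V(U).
\]
The remaining claims follow from equality here and the continuity of $L(\mu,\cdot)$.
\end{proof}

The next lemma says that, for groups of size up to about $1/p$, the retesting cost grows proportionally faster in $p$ than $E^*$ does. It is used on both sides of the threshold $1/9$.

\begin{lem}\label{lem:growth}
Let $0<p\le p_0$.
\begin{enumerate}
\item[(a)] $\sqrt p/2\le E^*(p)\le3\sqrt p$.
\item[(b)] If $l=k^*(p)$, then $E(l,p)\ge1.75\,p\,\partial_pE(l,p)$.
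\item[(c)] If $kp\le1.01$, then $1-s_k(p)\le-1.74\,p\,s_k'(p)$.
\item[(d)] If $\mu$ uses only sizes at most $1/U$, then $F_\mu/E^*$ is non-decreasing on $(0,U]$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) For $k=\lceil p^{-1/2}\rceil$ we have $E(k,p)\le1/k+kp\le3\sqrt p$. If $k\le p^{-1/2}$, then $E(k,p)\ge\sqrt p$. Otherwise $E(k,p)\ge1-e^{-\sqrt p}\ge\sqrt p/2$.

(b) We have $p\,\partial_pE(l,p)=lpq^{l-1}\le1-q^l$, so it suffices to show that $1/l\ge\frac34\,lpq^{l-1}$. For $l=3$ this is the inequality $pq^2\le4/27$. For $l\ge4$, the inequality $E(l,p)\le E(l-1,p)$ gives $1/l\ge(l-1)pq^{l-1}$, and $l-1\ge\frac34l$.

(c) Both sides vanish for $k=1$. For $k\ge2$ put $x=(k-1)p/q\le1+0.01/q\le1.02$. Then
\[
\frac{1-q^k}{kpq^{k-1}}=\sum_{j=1}^k\frac1k\binom kj\Big(\frac pq\Big)^{j-1}
\le\sum_{j\ge1}\frac{x^{j-1}}{j!}\le\frac{e^{1.02}-1}{1.02}<1.74 .
\]

(d) By (c), $p^{-4/7}F_\mu(p)$ is non-decreasing on $(0,U]$. The function $E^*$ is continuous and piecewise polynomial there, so $p^{-4/7}E^*(p)$ is non-increasing by (b).
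\end{proof}

\section{Two Group Sizes When $U\le1/9$}\label{A:two}
\begin{proof}[Proof of Result~\ref{res:bdd}(i)]
\textbf{Step 1: $(m+1)U\le1$.} Let $n=\lfloor1/U\rfloor\ge9$. It suffices to show that $Q^n<Q^4-1/4$, for then $Q^n<g(U)$ and $m<n$. If $n\ge10$, then $1/(n+1)<U\le0.1$, so
\[
Q^n<\Big(\frac n{n+1}\Big)^n\le\Big(\frac{10}{11}\Big)^{10}<0.386<0.9^4-\frac14\le Q^4-\frac14 .
\]
If $n=9$, then $8/9\le Q<0.9$, so $Q^4-Q^9\ge(8/9)^4(1-0.9^5)>1/4$.

\textbf{Step 2: upper bound.} Let $\mu$ be the stated design. The choice of $\alpha$ gives $F_\mu(U)=E^*(U)$. By Step 1 and Lemma~\ref{lem:growth}(d), $F_\mu\le E^*$ on $(0,U]$. Hence
\begin{equation}\label{eq:equal}
R_U(\mu)=t(\mu)=L(\mu,0)=L(\mu,U).
\end{equation}

\textbf{Step 3: $\lambda<1$.} As in \citet{S1978}, we study differences in $k$. Put $d_k=k(k+1)UQ^k$, so that $\lambda=1/d_m$. The ratio $d_{k+1}/d_k=(k+2)Q/k$ is strictly decreasing. It exceeds $1$ when $(k+2)U<2$, which holds for $k\le m$ by Step 1. Thus $d_k$ is unimodal, increases strictly up to at least $k=m+1$, and tends to $0$.

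Let $l=k^*(U)\ge3$. From $E(l+1,U)\ge E(l,U)$ we get $d_l\ge1$. Since $lUQ^l<1$, we also have $g(U)=Q^l-1/l<Q^{l+1}$. So $m\ge l+1\ge4$ and $d_m>1$.

\textbf{Step 4: lower bound and uniqueness.} For the stated prior, $L_\pi(k)=r(k)+\lambda g(U)$, where $r(k)=1/k-\lambda s_k(U)$. We have $r(1)=1-\lambda>0$ and
\[
r(m)=\frac1m\Big(1-\frac1{(m+1)U}\Big)\le0,\qquad
r(k+1)-r(k)=\frac{d_k/d_m-1}{k(k+1)}\quad(k\ge2).
\]
By Step 3, $r$ decreases strictly on $\{2,\ldots,m\}$, and $r(m)=r(m+1)<r(m+2)$. From $m+2$ on, it is first non-decreasing and then decreases strictly to $0$. Hence $r$ is minimized exactly at $m$ and $m+1$.

By \eqref{eq:equal}, $\min_kL_\pi(k)=\int L(\mu,p)\,d\pi=t(\mu)$. So $V(U)=t(\mu)$ and $\pi$ is least favorable. By Lemma~\ref{lem:exist}, any minimax design uses only the sizes $m$ and $m+1$ and has loss $V(U)$ at $p=0$. This determines its weights.
\end{proof}

\begin{comment}\label{com:common}
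For $U\le1/9$, a best common size is $m+1$ if $g(U)-Q^{m+1}<1/(m(m+1))$, and $m$ otherwise.
\end{comment}

\begin{proof}
Sizes $k<m$ have $R_U(k)\ge1/k>1/m$. Write $F-E^*=E^*\cdot(F/E^*-1)$. Since $E^*$ is non-decreasing, Lemma~\ref{lem:growth}(d) gives $R_U(m)=1/m$ and
\[
R_U(m+1)=L(m+1,U)=\frac1{m+1}+g(U)-Q^{m+1}.
\]
For $k\ge m+1$ the increments of $L(k,U)$ have the sign of $d_k-1$. So $L(k,U)$ first increases and then decreases to $g(U)>1/4\ge1/m$. Thus no size above $m+1$ is better.
\end{proof}

At $U=0.001$ this gives $65$, with loss $0.015589<1/64$, where the grid search of \citet[Table~3]{MA2015} reported $64$.

\section{Infinitely Many Group Sizes When $U>1/9$}\label{A:inf}
\begin{proof}[Proof of Results~\ref{res:bayes} and~\ref{res:bdd}(ii)]
Let $1/9<U\le p_0$. Fix any minimax design $\mu$ and any least favorable prior $\pi$. Write
\[
F=F_\mu,\qquad T(x)=\sum_{k\ge x}\mu_k,\qquad \Pi(x)=\pi((0,x)),\qquad S=\supp\pi\cap(0,U].
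\]
For $b\in S$, Lemma~\ref{lem:exist} gives $L(\mu,b)=V(U)\ge t(\mu)$, so
\begin{equation}\label{eq:contact}
F(b)\ge E^*(b).
\end{equation}

\textbf{Step 1: for every $b\in S$, $\mu$ uses a size greater than $1/b$.}
Suppose first that $b<U$, and let $l=k^*(b)$. The smooth function $t(\mu)+F(p)-E(l,p)$ is at most $V(U)$ on $(0,U)$, with equality at $b$. Hence $F'(b)=\partial_pE(l,b)$. By \eqref{eq:contact} and Lemma~\ref{lem:growth}(b),(c),
\[
E^*(b)\le F(b)\le1.74\,bF'(b)+T(1.01/b)\le\frac{174}{175}E^*(b)+T(1.01/b).
\]
Lemma~\ref{lem:growth}(a) now gives
\begin{equation}\label{eq:Tlow}
T(1.01/b)\ge\sqrt b/350\qquad(b\in S,\ b<U).
\end{equation}

Now let $b=U$ and $Q=1-U$, and suppose that all sizes used are at most $1/U<9$. If $U\le1/8$, Lemma~\ref{lem:growth}(d) for the single size $8$ on $(0,1/8]$ gives
\[
\frac{F(U)}{E^*(U)}\le\frac{1-Q^8}{E^*(U)}\le\frac{1-(7/8)^8}{4/3-(7/8)^3}<1 .
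\]
If $U>1/8$, all sizes are at most $7$. Since $Q^3-Q^7\le\frac47(\frac37)^{3/4}<\frac13$, equation \eqref{eq:g3} gives $\varphi_\mu(U)\ge Q^7>g(U)$. Both cases contradict \eqref{eq:contact}.

\textbf{Step 2: $\mu$ has no largest size.} By dominated convergence, $L_\pi(k)\to\int g\,d\pi'$ as $k\to\infty$. So $\int g\,d\pi'\ge V(U)\ge t(\mu)>0$, and $\pi'\ne0$.

Suppose that $\mu$ has a largest size $M$. Then $L_\pi(M)=V(U)$, so $\psi(M)\ge1$ by \eqref{eq:bayes}. By Step 1, $Mp>1$ on $S$. Hence $M\ge4$ and
\[
\psi(M-1)-\psi(M)=\int q^{M-1}(Mp-1)\,d\pi'>0 .
\]
It follows that
\[
\frac{1-\psi(M-1)}{M-1}<\frac{1-\psi(M)}{M-1}\le\frac{1-\psi(M)}{M}.
\]
This says that $L_\pi(M-1)<V(U)$, a contradiction.

We may therefore let $k\to\infty$ through sizes used by $\mu$ in the identity $L_\pi(k)=V(U)$. With \eqref{eq:bayes}, this gives
\begin{equation}\label{eq:dual}
V(U)=\int g\,d\pi',\qquad \psi(k)\le1\text{ for all }k,\qquad \psi(k)=1\text{ if }\mu_k>0 .
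\end{equation}
If $S$ were bounded away from $0$, then $\psi(k)$ would tend to $0$, contrary to \eqref{eq:dual}. So $S$ accumulates at $0$, and $t(\mu)=V(U)$ by continuity. Consequently
\begin{equation}\label{eq:below}
F\le E^*\text{ on }[0,U],\text{ with equality on }S.
\end{equation}

\textbf{Step 3: upper bounds.} For $x\ge25$, \eqref{eq:below} and Lemma~\ref{lem:growth}(a) give $(1-e^{-1})T(x)\le F(1/x)\le3/\sqrt x$. For $0<x\le U$, take $k=\lfloor1/x\rfloor\ge3$. Then $k\ge3/(4x)$ and $(1-x)^k\ge(1-x)^{1/x}\ge8/27$, so $1\ge\psi(k)\ge2\Pi(x)/(9x)$. As $T\le1$, we obtain
\begin{equation}\label{eq:upper}
T(x)\le5/\sqrt x\quad(x>0),\qquad \Pi(x)\le5x\quad(0<x\le U).
\end{equation}

\textbf{Step 4: lower bounds.} Let $b\in S$ with $b<U$, and let $k\ge1.01/b$ be a size used by $\mu$. Such sizes exist by \eqref{eq:Tlow}, and $k\ge4$. By \eqref{eq:dual},
\[
0\le\psi(k)-\psi(k-1)=\int q^{k-1}(1-kp)\,d\pi'\le\Pi(b)-0.01\int_{[b,U]}q^{k-1}\,d\pi .
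\]
Hence $1/k=\int q^k\,d\pi'\le101\,\Pi(b)$. This holds for every such $k$, so \eqref{eq:Tlow} and \eqref{eq:upper} give
\[
\frac{\sqrt b}{350}\le T\Big(\frac{1.01}{b}\Big)\le T\Big(\frac1{101\,\Pi(b)}\Big)\le5\sqrt{101\,\Pi(b)} .
\]
Thus $\Pi(b)\ge\delta b$, where $\delta=1/(101\cdot1750^2)$.

Fix $b_0\in S$ with $b_0<U$. For $0<x\le b_0$, let $b$ be the smallest point of $S$ in $[x,b_0]$. Then
\[
5x\ge\Pi(x)=\Pi(b)\ge\delta b\ge\delta x,
\]
which proves the bounds in Result~\ref{res:bayes}(ii). It also shows that $y=\delta/(5x)$ is at most $1/b$. Therefore
\[
T(y)\ge T(1.01/b)\ge\frac{\sqrt x}{350}=\frac{\sqrt{\delta/5}}{350\sqrt y}.
\]
Every sufficiently large $y$ arises in this way, so Result~\ref{res:bdd}(ii) follows.

\textbf{Step 5: the atoms.} On $S$ we have $g=\varphi_\mu>0$ by \eqref{eq:below}, so $p<p_0$ and $3q^3>1$. Hence
\begin{equation}\label{eq:atom}
1-\pi(\{0\})=\psi(1)<\psi(3)\le1 ,
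\end{equation}
and $0$ is an atom. The rest is the classical analyticity argument for least favorable priors \citep{Gh1964}. Each point of $S\cap[\varepsilon,U]$ is a zero of $\varphi_\mu-q^l+1/l$ for one of finitely many $l\ge3$. Each of these functions is a power series in $q$ that converges for $|q|<1$ and has a positive constant term. It therefore has finitely many zeros with $0\le q\le1-\varepsilon$. So $S$ is a sequence decreasing to $0$, which completes Result~\ref{res:bayes}(ii).

\textbf{Step 6: the formula for $V(U)$.} A measure $\pi'$ with $\psi\le1$ has total mass $\psi(1)\le1$, and it becomes a prior when the remaining mass is put at $0$. By \eqref{eq:bayes}, $V(U)\ge\int g\,d\pi'$. For $U>1/9$, equality is attained by \eqref{eq:dual}. For $U=1/9$ we have $g(U)=(8/9)^4-1/4$ and $m=8$. Then $\min_kr(k)=r(8)=0$ in Appendix~\ref{A:two}, so the two-point prior attains equality. This proves Result~\ref{res:bayes}(i).
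\end{proof}

\section{Bounds for Unbounded $p$}\label{A:num}
\begin{proof}[Proof of Result~\ref{res:unb}]
\textbf{Step 1: $V>0.1255$.} Let $\pi'$ have mass $0.4215$ at $p=0.155$ and mass $0.01362$ at $p=0.005$. Then $\psi(1)<1$. For $k\ge2$ we have $\psi(k)=a_k+b_k$, where
\[
a_k=0.4215\,k\,(0.845)^k,\qquad b_k=0.01362\,k\,(0.995)^k .
\]
The sequence $a_k$ increases up to $k=6$ and then decreases. The sequence $b_k$ increases up to its maximum $b_{199}=b_{200}<0.9996$. Since $\psi(6)<0.99994$ and $\psi(7)<0.99965$, we have $\psi(k)<1$ for $k\le7$. Next,
\[
a_8<0.877,\quad a_{10}<0.783,\quad a_{16}<0.456,\quad a_{40}<0.021,\quad a_{71}<0.0002 .
\]
With $b_k\le0.01362k$, the first four bounds give $\psi(k)<1$ on the ranges $8$--$9$, $10$--$15$, $16$--$39$ and $40$--$70$. The last bound, with $b_k<0.9996$, covers $k\ge71$. By Result~\ref{res:bayes}(i),
\[
V\ge0.4215\Big(0.845^3-\frac13\Big)+0.01362\Big(0.995^{15}-\frac1{15}\Big)>0.12553 .
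\]

\textbf{Step 2: $R_1(\nu)=t(\nu)=0.125696\ldots$.} By \eqref{eq:loss}, it suffices to show that
\begin{equation}\label{eq:feas}
\varphi_\nu(p)\ge q^l-1/l\qquad(l\ge3,\ 0<q\le1).
\end{equation}
For $l=3$, put $z=q^3$ and $f(z)=0.153z^2+0.697z^{7/3}-z+1/3$. Then $f''\ge0.306$. At $z=0.842^3$ we have $f>3.7\cdot10^{-5}$ and $|f'|<1.2\cdot10^{-4}$. Hence, everywhere,
\[
f\ge3.7\cdot10^{-5}-(1.2\cdot10^{-4})^2/0.612>0 .
\]

For $l\ge4$ we use the arithmetic--geometric mean bound
\[
\varphi_\nu(p)\ge0.85\,q^{6.82}+0.15\,q^{240},
\]
and we note that $0.85\cdot6.82=5.797$. For $l=4,5$, the maximum of $q^l-0.85q^{6.82}$ is
\[
\Big(1-\frac l{6.82}\Big)\Big(\frac l{5.797}\Big)^{l/(6.82-l)},
\]
which is less than $0.245$ and $0.178$, respectively. For $l=6$ the maximum is $0.15$, at $q=1$. Each of these is below $1/l$.

For $l\ge7$, put $q=e^{-\theta}$. Applying $e^x\ge1+x$ to two terms gives
\begin{equation}\label{eq:lin}
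q^{-l}\Big(\varphi_\nu(p)+\frac1l\Big)\ge\frac1l+0.85+(0.85l-4.797)\theta+0.15\,e^{-(240-l)\theta}.
\end{equation}
We need the right side to be at least $1$. For $l\ge41$, the same inequality applied to the last term bounds it below by $1+1/l+(l-40.797)\theta>1$. For $7\le l\le40$, put
\[
u_l=\frac{0.85l-4.797}{0.15(240-l)}\in(0,1),\qquad h_l=\frac1{0.15\,(1-u_l+u_l\log u_l)} .
\]
Since $ux+e^{-x}\ge u(1-\log u)$ for all $x$, the right side of \eqref{eq:lin} is at least $1+1/l-1/h_l$. So we need $h_l\ge l$. Both $u_l$ and $h_l$ increase with $l$, and the following values, rounded down, cover all cases.
\begin{center}\small
\begin{tabular}{c|ccccccccccccc}
$l$&7&8&9&10&11&12&13&14&15&16&18&21&29\\ \hline
$h_l$&7.8&8.5&9.3&10.2&11.1&12.1&13.1&14.3&15.7&17.2&20.7&28.2&83
\end{tabular}
\end{center}
This proves \eqref{eq:feas} and part (i).

\textbf{Step 3: excluded sizes.} By Result~\ref{res:bdd}(ii), every minimax design uses infinitely many sizes. Now let $\pi$ be least favorable for $U=p_0$. By \eqref{eq:dual} and \eqref{eq:atom}, it remains to rule out $\psi(k)=1$ for $2\le k\le5$ and for $8\le k\le35$.

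Put $y=1/q\in[1,1.45]$. We claim that, on $(0,p_0]$,
\begin{equation}\label{eq:H}
g(p)\le q^7H(y)+0.15\,q^{240},\qquad H(y)=\min\{0.697+0.153y,\ 0.8794\}.
\end{equation}
The bound with the first entry of the minimum is \eqref{eq:feas}, and that entry is the smaller one when $p\le1/8$. When $p\ge1/8$, equation \eqref{eq:g3} gives $g(p)/q^7\le\frac14(12/7)^{7/3}<0.8794$, the maximum being at $q^3=7/12$. This proves \eqref{eq:H}.

Suppose that $\psi(k)=1$ and that $A+By-Cy^{7-k}\ge H(y)$ on $[1,1.45]$, with $A,B\ge0$. Integrating \eqref{eq:H} and using \eqref{eq:dual}, we get
\begin{equation}\label{eq:signed}
V\le\frac A7+\frac B6-\frac Ck+\frac{0.15}{240}.
\end{equation}

For $k=7+j$ with $1\le j\le28$, take the function $0.85+C(1-y^{-j})$, where $C=0.0294/(1-0.839^j)$. It is concave and increasing. It equals $0.85$ at $y=1$ and $0.8794$ at $y=1/0.839$, so it is at least $0.697+0.153y$ at both points and between them. Hence it dominates $H$, and \eqref{eq:signed} becomes
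\[
V\le\frac{0.85}7+\frac{0.15}{240}+0.0042\,\rho_j,\qquad \rho_j=\frac{j/(j+7)}{1-0.839^j}.
\]
Here $\rho_j\le0.82$. To check this, split $1,\ldots,28$ into blocks starting at $1,2,3,4,5,7,10,15,23$, and on each block divide the last numerator by the first denominator. It follows that $V<0.1255$, contradicting Step 1.

For $k=7-j$ with $2\le j\le5$, put $P_j(y)=1+y+\cdots+y^{j-1}$ and $C=0.06\cdot3^{2-j}$. Take the function
\[
0.697+0.153y+C(y-1)\{P_j(1.25)-P_j(y)\},
\]
which has the required form with $A,B>0$. On $[1,1.25]$ the last term is non-negative. In all four cases $C\{P_j(1.45)-P_j(1.25)\}<0.015$, so on $[1.25,1.45]$ the function is at least $0.85+0.138\cdot0.25>0.8794$. Hence it dominates $H$, and \eqref{eq:signed} becomes
\[
V\le t(\nu)+C\Big\{\frac{P_j(1.25)}{42}+\frac17-\frac1k\Big\}.
\]
For $j=2,3,4,5$ the last term is less than $-0.00021$, $-0.00032$, $-0.00035$ and $-0.00035$, respectively. Again $V<0.1255$, a contradiction.
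\end{proof}

\section{Arbitrary Two-Stage Procedures}\label{A:all}
The first paragraph of the next proof is the usual count of people left undetermined by the first stage \citep{MT2011,A2020}. The rest shows that what overlapping pools gain by identifying affected people is offset by clearing other people more than once.

\begin{lem}\label{lem:pools}
If a non-random two-stage procedure has first-stage pools $A_1,\ldots,A_G$ and $0<p\le1/3$, then its expected number of tests is at least
\[
G+N-\sum_{j=1}^G|A_j|\,s_{|A_j|}(p).
\]
\end{lem}

\begin{proof}
Let $X$ be the set of affected people. Call a person \emph{cleared} if he or she is in a negative first-stage pool. Let $W\supseteq X$ be the set of uncleared people, and let $D$ be the set of $i\in W$ such that some first-stage pool meets $W$ in exactly $\{i\}$. For $i\in W\setminus D$, the affected sets $W$ and $W\setminus\{i\}$ give the same first-stage results as $X$. To separate them, the second stage must contain a pool meeting $W$ in exactly $\{i\}$. So the second stage has at least $|W|-|D|$ tests.

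Let $n_i$ be the number of negative first-stage pools containing $i$. For a first-stage pool $A$, put $c_A=\sum_{i\in A}1/n_i$ if $A$ is negative, and $c_A=0$ otherwise. Let $e_A$ be the indicator that $A$ has exactly one uncleared member. Then $N-|W|=\sum_Ac_A$ and $|D|\le\sum_Ae_A$. It suffices to prove that
\begin{equation}\label{eq:credit}
\mathbb E(c_A+e_A)\le k\,s_k(p),\qquad k=|A|.
\end{equation}
For $k=1$ this holds because $c_A+e_A\le1$. Let $k\ge2$.

If $i$ is the only uncleared member of $A$, then $A\cap X=\{i\}$. Replacing $X$ by $X\setminus\{i\}$ multiplies its probability by $q/p$. After this replacement $A$ is negative, and every other member of $A$ is still in another negative pool. For fixed $i$ the replacement is one-to-one, so
\[
\mathbb E\,e_A\le\frac pq\,\mathbb E\big[w\,\mathbf 1\{A\text{ negative}\}\big],
\]
where $w$ counts the $i\in A$ such that $n_j\ge2$ for all $j\in A\setminus\{i\}$.

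Let $z$ count the $j\in A$ with $n_j\ge2$. Then $w=0$ if $z\le k-2$, $w=1$ if $z=k-1$, and $w=k$ if $z=k$. In all cases $w\le z$. When $A$ is negative, $c_A\le k-z/2$. Since $p/q\le1/2$, we get $\mathbb E(c_A+e_A)\le k\,\mathbb P(A\text{ negative})=kq^k$, which is \eqref{eq:credit}.
\end{proof}

\begin{proof}[Proof of Result~\ref{res:all}]
\textbf{Lower bound.} Take a maximizing measure $\pi'$ in Result~\ref{res:bayes}(i) for the bound $\min(U,p_0)<1/3$, and put the remaining mass at $0$. A non-random procedure has loss at least $G/N$ at $p=0$. By Lemma~\ref{lem:pools}, its average loss under this prior is at least
\[
\int g\,d\pi'+\frac1N\sum_{j=1}^G\{1-\psi(|A_j|)\}\ge V(U).
\]
Averaging extends this bound to randomized procedures. The expected number of tests, if finite, is a polynomial in $p$. So the loss is continuous at $0$, and its supremum on $(0,U]$ is at least $V(U)$.

\textbf{Upper bound.} Let $\mu$ be minimax. Give person $i$ the target size
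\[
K_i=\min\{k:\mu_1+\cdots+\mu_k>(i-1)/N\},\qquad i=1,\ldots,N .
\]
These are quantiles of $\mu$, and both $s_k(p)$ and $1/k$ are non-increasing in $k$. Comparing sums with integrals gives
\[
\sum_is_{K_i}(p)\ge N\varphi_\mu(p),\qquad \sum_i\frac1{K_i}\le1+Nt(\mu).
\]
Form groups in order. If $i$ is the first unassigned person, the next group consists of the first $K_i$ unassigned people, or of all of them if fewer remain. Nobody's group is larger than his or her target, so the expected number of retests is at most $NF_\mu(p)$.

Let the groups have sizes $k_1,\ldots,k_G$. For $j\le G-2$, each member of group $j$ has target at most $k_{j+1}$. That group therefore contributes at least $k_j/k_{j+1}\ge1+\log(k_j/k_{j+1})$ to $\sum_i1/K_i$. Summing gives $G-2-\log N\le1+Nt(\mu)$. Hence the loss is at most $L(\mu,p)+(3+\log N)/N$ for every $p$.
\end{proof}

\section{A Limit on the Group Size}\label{A:cap}
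\begin{proof}[Proof of Result~\ref{res:cap}]
We keep the notation of Appendix~\ref{A:inf}. Moving the mass of $\mu$ above $M$ to $M$ does not decrease $\varphi_\mu$, and it increases $t(\mu)$ by at most $T(M)/M\le5M^{-3/2}$. This proves the upper bound.

Let $\xi$ be a design using only sizes at most $M$, where $M\ge9$, and write $R=R_U(\xi)=V(U)+\varepsilon$. Since $\pi$ is least favorable,
\begin{equation}\label{eq:gap}
\int\{R-L(\xi,p)\}\,d\pi\le\varepsilon ,
\end{equation}
and the integrand is non-negative. Recall from \eqref{eq:atom} that $\pi(\{0\})>0$. If $\varepsilon>\pi(\{0\})M^{-1/2}$, we are done. Otherwise \eqref{eq:gap} gives $R-t(\xi)\le M^{-1/2}$, and so
\[
F_\xi(1/M)\le R-t(\xi)+E^*(1/M)\le4M^{-1/2}.
\]
For $2\le k\le M$ we have $1-s_k(p)\le kp$ and $1-s_k(1/M)\ge k/(2M)$. Therefore $F_\xi(p)\le2MpF_\xi(1/M)\le8p\sqrt M$.

Put $x=1/(1024M)$. For $p\le x$ the last bound is at most $\sqrt p/4$, so
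\[
R-L(\xi,p)\ge E^*(p)-F_\xi(p)\ge\sqrt p/4 .
\]
For large $M$, Result~\ref{res:bayes}(ii) shows that the interval $[\delta x/10,x)$ has prior mass at least $\delta x/2$. By \eqref{eq:gap}, $\varepsilon\ge(\delta x/8)\sqrt{\delta x/10}$, which is a positive constant times $M^{-3/2}$.
\end{proof}

\end{document}
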